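# Singular values and the number of matrix-vector products needed to solve linear inequalities in a least squares sense

Claude

*Autonomous unpublished manuscript*

**Abstract** For linear equations, each large singular value costs LSQR at most one iteration. The usual proof uses residual polynomials, which are not available for inequalities. We prove that the property nevertheless holds for the least squares solution of $Ax\ge b$. If $f(x)=\|(b-Ax)_+\|^2$ is minimized exactly over the span of its previous gradients, then after $k$ products with each of $A$ and $A^T$,
$$(f(x_k)-f(x^*))^{1/2}\le 4\sigma_{j+1}(A)\|x^*\|/(k-j)$$
for every $j<k$ and every solution $x^*$. We also obtain a linear rate and a variant with fixed storage. For every list of singular values and at least four times as many inequalities as unknowns, the resulting worst-case number of products is optimal up to absolute constants, even among randomized methods that may solve least squares problems with $A$ exactly. Finally, if $\|A\|_F$ is known, the worst-case cost of meeting the stopping criterion of the inexact fixed matrix iteration with tolerance $\varepsilon$ is $\Theta(\varepsilon^{-2/3})$ products, whereas that iteration can need $\Omega(\varepsilon^{-2})$. All results assume exact arithmetic and count products, not the work spent on projected subproblems.

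**Keywords** Linear inequalities · Inconsistent systems · Krylov subspace · LSQR method · Singular values · Matrix-vector complexity

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The system $Ax\ge b$ often has no solution when its data come from measurements. One then considers the least squares (LS) problem
$$\min_{x\in\mathbb R^n} f(x)=\|y(x)\|^2,\qquad y(x)=(b-Ax)_+, \tag{1.1}$$
where $v_+$ is the componentwise positive part and $\|\cdot\|$ is the 2-norm. The function $f$ is convex, with gradient $-2A^Ty(x)$. Its minimum $f^*$ is attained on a nonempty set $X^*$, and all solutions have the same residual $y^*$ [6, 10]. We write $\sigma_1\ge\dots\ge\sigma_n\ge0$ for the singular values of $A$, and put $\sigma_j=0$ for $j>n$.

The Newton-type methods of Han [10] and of Bramley and Winnicka [3] solve (1.1) in finitely many steps, but they factorize changing submatrices of $A$. The fixed matrix (FM) iteration of Dax [6] instead corrects $x_k$ by an LS solution of $Au=y_k$, where $y_k=y(x_k)$. Lei [15] removed the factorization by performing only $s$ steps of LSQR [22]. This gives the inexact fixed matrix (IFM) iteration
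$$x_{k+1}=x_k+\arg\min\{\|Au-y_k\| : u\in\mathcal K_s(A^TA,A^Ty_k)\},$$
where $\mathcal K_s$ denotes the Krylov subspace. Lei proved that $y_k\to y^*$, and stopped the iteration when
$$\|A^Ty(x)\|\le\varepsilon\|A\|_F\|y(x)\|\quad\text{or}\quad \|y(x)\|\le\varepsilon(\|A\|_F\|x\|+\|b\|). \tag{1.2}$$

This leaves open how much of the efficiency of LSQR can be carried over to inequalities. For equations $Bx=c$ with an LS solution $x^*$, the LSQR iterates satisfy
$$\|B(x_k-x^*)\|\le\frac{\sigma_{j+1}(B)\,\|x^*\|}{2(k-j)+1},\qquad 0\le j\le k. \tag{1.3}$$
To prove this, one places $j$ roots of the residual polynomial at the largest eigenvalues of $B^TB$ and uses a Chebyshev factor for the others; see [2, 20]. For inequalities, the violated rows can change at every step, and the residual is not a polynomial in a fixed matrix applied to $b$.

We show that (1.3) remains true up to a constant factor, and that it determines the complexity of (1.1).

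1. Exact minimization over the span of the previous gradients satisfies the analogue of (1.3) for every $A$ and $b$ (Theorem 1). It also converges linearly, and the large singular values are paid for only once (Theorem 2).
2. A restarted version with $O(j+1)$ stored vectors has error $O(\sigma_{j+1}\|x^*\|/k)$ after $k$ steps (Theorem 3).
3. For prescribed singular values, $m\ge4n$ and a solution of norm at most $R$, the worst-case number of products needed to reach $(f-f^*)^{1/2}\le\varepsilon R$ is $\min\{k:\sigma_k\le\varepsilon k\}$, up to absolute constants (Theorem 4). Theorem 5 is the counterpart for high accuracy under an error bound.
4. If $\|A\|_F$ is known, the worst-case cost of meeting (1.2), over systems of all sizes, is $\Theta(\varepsilon^{-2/3})$ products (Theorem 6).

Minimization over a span of gradients is an old idea; see Nemirovsky and Yudin [21] and Narkiss and Zibulevsky [18]. The case $j=0$ of Theorem 1 is known, and Drori and Taylor [9] give its sharp form for smooth convex functions. Linear rates in terms of $\sigma_1$ are known for restarted accelerated gradient methods [19]. Symoens and Vanroose [23] use a similar subspace for LS problems with bounds, and describe Krylov convergence after the active set has been found. Our bounds hold from the first step and make no reference to the active set.

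Other ways of exploiting the spectrum include explicit randomized low-rank approximation [17], which carries logarithmic factors, and the methods of Karmarkar, O'Carroll and Sidford [13] for bilinear games. The latter learn a low-rank part of the matrix as they run, and the exponent $2/3$ under a Frobenius norm bound appears there. To our knowledge, a bound of the form (1.3) for all $j$ has not been obtained for inequalities or for general smooth convex losses. The new ingredient is Lemma 3, which replaces residual polynomials by a low-rank approximation of the sequence of residuals.

Lower bounds for equations are proved in [4, 5, 7, 20], and backward error bounds independent of the condition number in [5, 8]. Our hard instances contain systems of equations, and we claim no priority for what they imply about equations. Their purpose is to give a lower bound for every prescribed spectrum when $A^TA$ is known.

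Section 2 describes the method and Section 3 analyzes it. Section 4 treats restarts, Section 5 lower bounds, and Section 6 the criterion (1.2). Section 7 contains concluding remarks.

## 2 The expanding subspace method

**Algorithm ES**

Start with a subspace $V_0\subseteq\mathbb R^n$, which is $\{0\}$ unless stated otherwise. For $k=0,1,\dots$, perform the following steps.

*Step 1:* Compute a minimizer $x_k$ of $f$ over $V_k$, and put $y_k=y(x_k)$.

*Step 2:* Compute $g_k=A^Ty_k$. If $g_k=0$, stop.

*Step 3:* Put $V_{k+1}=V_k+\operatorname{span}\{g_k\}$, and compute $Ag_k$.

If the algorithm stops, then $x_k\in X^*$, and we regard all later iterates as equal to $x_k$. For $V_0=\{0\}$, Step 1 is a problem of the form (1.1) with the stored $m\times k$ matrix $[Ag_0,\dots,Ag_{k-1}]$. It can be solved in finitely many operations [10] without access to $A$. Thus $x_k$ costs $k$ products with $A$ and $k$ with $A^T$.

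**Remark 1** If the system consists of $Bx\ge c$ and $-Bx\ge-c$, then $f(x)=\|c-Bx\|^2$ and $V_k=\mathcal K_k(B^TB,B^Tc)$. In this case Algorithm ES generates the LSQR iterates.

The analysis uses one property of $f$.

**Lemma 1** *For all $x,u\in\mathbb R^n$,*
$$f(u)\ge f(x)-2\langle A^Ty(x),u-x\rangle+\|y(u)-y(x)\|^2. \tag{2.1}$$

*Proof* Put $r=b-Ax$ and $r'=b-Au$, so that $A(u-x)=r-r'$. Since $\langle r_+,r\rangle=\|r_+\|^2$, the left side minus the right side equals $2\langle r_+,r'_+-r'\rangle\ge0$. □

Taking $x\in X^*$ in (2.1) gives
$$\|y(u)-y^*\|^2\le f(u)-f^*. \tag{2.2}$$
We use the notation
$$f_i=f(x_i),\qquad \delta_i=f_i-f^*,\qquad w_i=\|g_i\|^{-2}.$$

**Lemma 2** *Let $V_0$ be arbitrary, let $x^*\in X^*$, and suppose that $g_0,\dots,g_k$ are nonzero. Then $g_i\perp V_i$, so these vectors are mutually orthogonal and $\operatorname{rank}A\ge k+1$. Moreover,*
$$\|y_i-y_l\|^2\le f_i-f_l\qquad(0\le i\le l\le k), \tag{2.3}$$
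$$2\langle g_i,x^*\rangle\ge\delta_i\qquad(0\le i\le k), \tag{2.4}$$
$$\sum_{i=l}^k w_i\delta_i^2\le4\|x^*-v\|^2\qquad(0\le l\le k,\ v\in V_l). \tag{2.5}$$
*If $f^*=0$, the factor $4$ in (2.5) can be omitted.*

*Proof* The relation $g_i\perp V_i$ is the optimality condition for Step 1. Inequality (2.3) is (2.1) with $x=x_l$ and $u=x_i$, because $x_i-x_l\in V_l$. With $x=x_i$ and $u=x^*$, (2.1) gives
$$2\langle g_i,x^*\rangle\ge\delta_i+\|y_i-y^*\|^2 .$$
This proves (2.4), and the right side equals $2\delta_i$ if $f^*=0$. For $i\ge l$ we have $\langle g_i,x^*\rangle=\langle g_i,x^*-v\rangle$, so Bessel's inequality gives the remaining assertions. □

In particular, Algorithm ES reaches a solution after at most $\operatorname{rank}A$ steps.

## 3 Convergence in terms of the singular values

The idea of the analysis is as follows. If $f$ decreases slowly, then by (2.3) consecutive residuals are close together. Yet $A^T$ maps these residuals to orthogonal vectors. This can continue for many steps only if $A$ has many large singular values.

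**Lemma 3** *Let $V_0$ be arbitrary and let $g_0,\dots,g_k$ be nonzero. Split $\{0,\dots,k\}$ into at most $q$ groups of consecutive indices, and let $l(i)$ be the last index of the group containing $i$. Then, for $0\le j\le k$,*
$$\sum_{i=0}^k w_i\,(f_i-f_{l(i)})\ \ge\ \sum_{p=1}^{k+1-q}\sigma_p^{-2}\ \ge\ \frac{k+1-q-j}{\sigma_{j+1}^2}. \tag{3.1}$$

*Proof* Let $Z$ and $Z'$ be the $m\times(k+1)$ matrices with columns $y_i/\|g_i\|$ and $y_{l(i)}/\|g_i\|$, respectively. By Lemma 2, $A^TZ$ has orthonormal columns. The product inequality $\sigma_{p+p'-1}(XY)\le\sigma_p(X)\sigma_{p'}(Y)$ [12, Section 3.3] gives
$$1=\sigma_{k+1}(A^TZ)\le\sigma_p(A)\,\sigma_{k+2-p}(Z),\qquad 1\le p\le k+1 .$$
The rank of $Z'$ is at most $q$. Hence (2.3) and the Eckart–Young theorem yield
$$\sum_{i=0}^k w_i(f_i-f_{l(i)})\ge\|Z-Z'\|_F^2\ge\sum_{p'=q+1}^{k+1}\sigma_{p'}(Z)^2\ge\sum_{p=1}^{k+1-q}\sigma_p^{-2}.$$
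The second inequality in (3.1) follows by dropping the terms with $p\le j$. It is trivial if its right side is nonpositive. □

**Lemma 4** *Let $V_0$ be arbitrary and let $g_0,\dots,g_k$ be nonzero. For every $\theta>0$ and $0\le j<k$,*
$$\sum_{i=0}^k w_i\,(f_i-f_k+\theta)^2\ \ge\ \frac{\theta\,(k-j)^2}{4\sigma_{j+1}^2}. \tag{3.2}$$

*Proof* Put $h_i=f_i-f_k+\theta$ and $q=\lceil(k-j)/2\rceil$. The numbers $1/h_i$ are nondecreasing and lie in $(0,1/\theta]$. Divide this interval into $q$ equal parts, and group the indices accordingly. With $l=l(i)$,
$$f_i-f_l=h_ih_l\Big(\frac1{h_l}-\frac1{h_i}\Big)\le\frac{h_i^2}{q\theta}. \tag{3.3}$$
By Lemma 3, $\sum_i w_ih_i^2\ge\theta q(k+1-q-j)/\sigma_{j+1}^2$. Both $q$ and $k+1-q-j$ are at least $(k-j)/2$. □

We can now prove the analogue of (1.3).

**Theorem 1** *For every $A$, $b$ and $x^*\in X^*$, the iterates of Algorithm ES satisfy*
$$\|y_k-y^*\|\le(f(x_k)-f^*)^{1/2}\le\frac{4\,\sigma_{j+1}\|x^*\|}{k-j},\qquad 0\le j<k. \tag{3.4}$$
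*If $Ax\ge b$ is consistent, the constant $4$ can be replaced by $2$.*

*Proof* The first inequality is (2.2). For the second, we may assume $\delta_k>0$, so that $g_0,\dots,g_k$ are nonzero. Lemma 4 with $\theta=\delta_k$ and (2.5) with $l=0$, $v=0$ give
$$\frac{\delta_k(k-j)^2}{4\sigma_{j+1}^2}\le\sum_{i=0}^k w_i\delta_i^2\le4\|x^*\|^2 .$$
In the consistent case the last factor $4$ is absent. □

The bound does not depend on the sizes of $\sigma_1,\dots,\sigma_j$, and the algorithm does not need to know $j$.

We turn to linear convergence. We have $X^*=\{x:Ax\ge b-y^*\}$ and $\|(b-y^*-Ax)_+\|\le\|y(x)-y^*\|$. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the norm of the constraint violation. Together with (2.2), it shows that every problem (1.1) has a constant $\mu>0$ such that
$$f(x)-f^*\ge\mu^2\operatorname{dist}(x,X^*)^2\qquad\text{for all }x. \tag{3.5}$$

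**Theorem 2** *Let (3.5) hold, and let $j\ge0$ and $L\ge1$ be integers. The iterates of Algorithm ES satisfy $f(x_k)-f^*\le4^{-L}(f(0)-f^*)$ whenever*
$$k\ge j+L\,(1+7\sigma_{j+1}/\mu). \tag{3.6}$$

*Proof* Suppose that (3.6) holds but $\delta_k>4^{-L}\delta_0$. Then $g_0,\dots,g_k$ are nonzero, and $\kappa=\sigma_{j+1}/\mu>0$. Put $q=\lceil\sqrt{12}\,\kappa\rceil$. The indices $0,\dots,k$ are partitioned into the sets
$$E_\eta=\{i:\eta/4<\delta_i\le\eta\},\qquad \eta=\delta_0,\ 4^{-1}\delta_0,\ \dots,\ 4^{1-L}\delta_0 .$$
Consider a nonempty $E_\eta$ with first index $l$. Apply (2.5) with $v=x_l$ and with the solution $x^*$ nearest to $x_l$. By (3.5),
$$\sum_{i\in E_\eta}w_i\delta_i^2\le4\eta/\mu^2 .$$
For $i\in E_\eta$ we have $1/\delta_i\in[1/\eta,4/\eta)$. Divide this interval into $q$ equal parts and group the indices accordingly. As in (3.3), $f_i-f_{l(i)}\le3\delta_i^2/(q\eta)$. Thus $E_\eta$ contributes at most $12/(q\mu^2)$ to the left side of (3.1).

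There are at most $qL$ groups in total. Lemma 3 therefore gives
$$k+1\le j+L\,(q+12\kappa^2/q)\le j+L(1+7\kappa),$$
which contradicts (3.6). □

The same proofs apply to other losses, such as Huber and logistic regression after a scaling.

**Corollary 1** *Let $f$ be any differentiable convex function that has a minimizer and satisfies*
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\|Ah\|^2\qquad\text{for all }x,h.$$
*Run Algorithm ES with $g_k=-\nabla f(x_k)/2$, and assume that the minima in Step 1 are attained. Then the second inequality of (3.4) holds. If (3.5) holds, so does Theorem 2.*

*Proof* Since $f$ is bounded below, $\nabla f(x)$ is orthogonal to the null space of $A$. Hence $\nabla f(x)=-2A^Ty(x)$ for a unique $y(x)$ in the range of $A$. Given $x$ and $u$, choose $h$ with $Ah=y(u)-y(x)$. Then
$$f(x)-2\langle A^Ty(x),u+h-x\rangle\le f(u+h)\le f(u)-2\langle y(u),Ah\rangle+\|Ah\|^2 .$$
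This rearranges to (2.1), from which both assertions were derived. □

## 4 A restarted method with fixed storage

Algorithm ES stores all its gradients. We now limit each cycle to $s$ enlargements of the subspace, and pass two vectors to the next cycle. Retaining a weighted sum of gradients is a device of Nemirovsky; see [18]. Here the weights are chosen so that Lemma 4 applies.

**Algorithm RES**

Given an integer $s\ge1$, put $x^{(0)}=v^{(0)}=0$ and $\alpha_0=0$. For $t=0,1,\dots$, perform the following steps.

*Step 1:* Run Algorithm ES from $V_0=\operatorname{span}\{x^{(t)},v^{(t)}\}$ to obtain $x_i$ and $g_i$ for $0\le i\le s$. If some $g_i$ is zero, stop with the solution $x_i$.

*Step 2:* Put $\Delta_i=f_i-f_s$, and determine $\theta>0$ and $c_0,\dots,c_s$ by
$$\sum_{i=0}^s w_i(\theta^2-\Delta_i^2)=4\alpha_t\Delta_0,\qquad c_i=\tfrac12w_i(\Delta_i+\theta). \tag{4.1}$$

*Step 3:* Put $x^{(t+1)}=x_s$, $\ v^{(t+1)}=v^{(t)}+\sum_i c_ig_i$ and $\alpha_{t+1}=\alpha_t+\sum_i c_i$.

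Since $g_0\ne0$ implies $\Delta_0>0$, the number $\theta$ is well defined. A cycle uses $s+1$ products with each of $A$ and $A^T$. Its subproblems have at most $s+2$ unknowns, and it retains $s+3$ vectors together with their images under $A$.

**Theorem 3** *For every $A$, $b$, $x^*\in X^*$ and $t\ge1$, Algorithm RES has either found a solution within $t$ cycles or satisfies*
$$(f(x^{(t)})-f^*)^{1/2}\le\frac{12\,\sigma_{j+1}\|x^*\|}{t\,(s-j)},\qquad 0\le j<s .$$

*Proof* Put $\Phi_t=2\langle v^{(t)},x^*\rangle-\|v^{(t)}\|^2$, so that $\Phi_t\le\|x^*\|^2$. We first show by induction that
$$\alpha_t\,(f(x^{(t)})-f^*)\le\Phi_t . \tag{4.2}$$
This is clear for $t=0$. Within a cycle, put $C=\sum_i c_i$. The vectors $v^{(t)},g_0,\dots,g_s$ are orthogonal, so (2.4) and (4.1) give
$$\Phi_{t+1}-\Phi_t\ge\sum_i\big(c_i(\Delta_i+\delta_s)-c_i^2/w_i\big)=C\delta_s-\alpha_t\Delta_0 .$$
Also $f(x^{(t)})\ge f_0$, so (4.2) implies $\Phi_t\ge\alpha_t(\delta_s+\Delta_0)$. Adding the two inequalities proves (4.2) for $t+1$.

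It remains to bound $\alpha_t$ from below. Put $\beta=(s-j)^2/(16\sigma_{j+1}^2)$ and $W=\sum_i w_i$. By Lemma 4 and (4.1),
$$4\beta\theta\le\sum_i w_i(\Delta_i+\theta)^2=4\theta C-4\alpha_t\Delta_0,$$
so $C\ge\beta$. Lemma 4 with $\Delta_0$ in place of $\theta$ gives $W\Delta_0\ge\beta$. Hence
$$C^2\ge W^2\theta^2/4\ge W\alpha_t\Delta_0\ge\alpha_t\beta .$$
Thus $\alpha_1\ge\beta$ and $\alpha_{t+1}\ge\alpha_t+\sqrt{\alpha_t\beta}$. By induction $\alpha_t\ge\beta t^2/9$, and (4.2) completes the proof. □

For $s=2j+1$, the error after $k=t(s+1)$ steps is therefore at most $24\sigma_{j+1}\|x^*\|/k$.

## 5 Lower bounds

We allow a competing algorithm to know $b$, the parameters of the problem class, and the whole matrix $A^TA$. Its only other access to $A$ is through products $Av$ and $A^Tu$. It may choose these adaptively and at random, and all other computation is free. An exact LS solution $(A^TA)^+A^Ty$ then costs one product, so the model includes the FM iteration.

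Let $d\ge4$ be even. Let $\nu_+$ and $\nu_-$ be the uniform distributions on the orthogonal $d\times d$ matrices $U$ with determinant $1$ and $-1$, respectively. We use the following known facts [16, Chapter 3]. Under $\nu_+$, the eigenvalues form $d/2$ pairs $\exp(\pm\mathrm i\phi)$ with $\phi\in[0,\pi]$. Under $\nu_-$, they are $1$, $-1$ and $d/2-1$ such pairs. The expected number of angles $\phi$ in a set is the integral over that set of
$$\frac1\pi\Big(1+2\sum_{l=1}^{d/2-1}\cos^2l\phi\Big)\quad\text{under }\nu_+,\qquad \frac2\pi\sum_{l=1}^{d/2-1}\sin^2l\phi\quad\text{under }\nu_- . \tag{5.1}$$

**Lemma 5** *The queries and answers of an algorithm that makes at most $d-1$ products with $U$ or $U^T$ have the same distribution under $\nu_+$ and $\nu_-$.*

*Proof* Fix the random choices of the algorithm, and draw $U$ uniformly from the whole orthogonal group. Each product reveals one relation $Uv=u$. By induction, given the first $i$ answers, $U$ is uniform on the set of orthogonal matrices that satisfy these relations. This set is a coset of the group fixing a subspace of dimension at most $i$ pointwise. For $i<d$ that group contains a reflection, so both determinants have conditional probability $1/2$. Hence the determinant is independent of the queries and answers. □

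**Lemma 6** *Let $e\in\mathbb R^d$ be a fixed unit vector. Suppose that an algorithm returns $\xi\in\mathbb R^d$ after at most $d-2$ products with $U$ or $U^T$.*

*(a) There is an orthogonal $U$ with*
$$\|(I-U)^{-1}\|\le5d,\qquad\|(I-U)^{-1}e\|^2\le50d, \tag{5.2}$$
*for which $\|e-(I-U)\xi\|>1/(10\sqrt d)$ with probability at least $0.7$.*

*(b) For each $0<\tau<1$ there is an orthogonal $U$ for which $\mathbb E\|e-(I-\tau U)\xi\|\ge\tau^d/(2d)$.*

*Proof* (a) One more product determines $\varrho=\|e-(I-U)\xi\|$. By Lemma 5, $\varrho$ has the same distribution under $\nu_+$ and $\nu_-$.

Under $\nu_-$, choose a unit vector $z$ uniformly in the eigenspace of $U$ for the eigenvalue $1$. Then $\varrho\ge|\langle z,e\rangle|$. Since $\nu_-$ is invariant under orthogonal conjugation, $z$ is uniform on the sphere. The density of $\langle z,e\rangle$ is thus at most $\sqrt{d/(2\pi)}$, and $\varrho\le1/(10\sqrt d)$ has probability at most $0.1$.

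Now draw $U$ from $\nu_+$, and let $G$ be the event that all angles exceed $\phi_0=\pi/(10d)$. The first function in (5.1) is at most $d/\pi$, so $G$ has probability at least $0.9$. Since $|1-\exp(\mathrm i\phi)|\ge2\phi/\pi$, the first bound in (5.2) holds on $G$. By conjugation invariance,
$$\mathbb E\big[\|(I-U)^{-1}e\|^2\,1_G\big]=\frac1d\,\mathbb E\big[\|(I-U)^{-1}\|_F^2\,1_G\big]\le\frac1d\int_{\phi_0}^\pi\frac{\pi^2}{2\phi^2}\,\frac d\pi\,\mathrm d\phi\le5d .$$
By Markov's inequality, (5.2) holds with probability at least $0.8$. Therefore (5.2) and $\varrho>1/(10\sqrt d)$ hold together with probability at least $0.7$. Averaging over $U$ gives a fixed matrix as required.

(b) Integrating $2\cos k\phi$ against (5.1) shows that $\mathbb E_-\operatorname{tr}U^k-\mathbb E_+\operatorname{tr}U^k$ equals $2$ for even $k\ge d$, and $0$ for all other $k\ge0$. Put $h(U)=e^T(I-\tau U)^{-1}e$. Conjugation invariance and the Neumann series give
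$$\mathbb E_-h-\mathbb E_+h=\frac{2\tau^d}{d(1-\tau^2)} .$$
By Lemma 5, $e^T\xi$ has the same distribution under $\nu_+$ and $\nu_-$. Under at least one of them, therefore, $\mathbb E|e^T\xi-h(U)|\ge\tau^d/(d(1-\tau^2))$. The assertion follows from $\|e-(I-\tau U)\xi\|\ge(1-\tau)|e^T\xi-h(U)|$. □

We next place these equations in a system of inequalities with prescribed singular values. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, let $d\le n$ with $\sigma_d>0$, and let $P\in\mathbb R^{d\times n}$ select the first $d$ coordinates. For $0<\tau\le1$ and $\rho,R>0$, put $a=\sigma_d/\sqrt8$ and
$$A=\begin{pmatrix}a(I-\tau U)P\\-a(I-\tau U)P\\ \sqrt2\,a(I+\tau U)P\\ \big(\Sigma^2-4a^2(1+\tau^2)P^TP\big)^{1/2}\end{pmatrix},\qquad b=\begin{pmatrix}a\rho e\\-a\rho e\\-\sigma_1R\,\mathbf 1\\-\sigma_1R\,\mathbf 1\end{pmatrix}, \tag{5.3}$$
where $\mathbf 1$ is a vector of ones. There are at most $4n$ rows, and inequalities $0\ge0$ can be appended to reach any $m\ge4n$.

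Direct multiplication gives $A^TA=\Sigma^2$. Thus neither $A^TA$ nor $b$ depends on $U$. A product with $A$ or $A^T$ can be simulated by one product with $U$ or $U^T$. The first two blocks give
$$f(x)^{1/2}\ge a\,\|\rho e-(I-\tau U)Px\| . \tag{5.4}$$
The inequalities in the last two blocks hold whenever $\|x\|\le R$. Hence $x^*=\rho P^T(I-\tau U)^{-1}e$ is feasible if it exists and has norm at most $R$.

**Theorem 4** *Let $\sigma_1\ge\dots\ge\sigma_n\ge0$, $m\ge4n$ and $R,\varepsilon>0$. Consider all $m\times n$ problems (1.1) with these singular values and with a solution of norm at most $R$. Let $N$ be the least number of products with which a randomized algorithm can achieve $(f(x)-f^*)^{1/2}\le\varepsilon R$ with probability at least $1/2$ on each of them. Then*
$$\frac K{200}-4\le N\le10K,\qquad K=\min\{k\ge1:\sigma_k\le\varepsilon k\}.$$
*Algorithm ES achieves the upper bound, without using $A^TA$.*

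*Proof* For the upper bound, apply Theorem 1 with $j=K-1$ and $k=5K-1$.

For the lower bound, choose an even $d\ge4$ with $N+2\le d\le N+4$. Suppose that $\sigma_d>200\varepsilon d$, so that in particular $d\le n$. Use (5.3) with $\tau=1$ and $\rho=R/\sqrt{50d}$, and apply Lemma 6(a) to $\xi=Px/\rho$. This gives a consistent system with $\|x^*\|\le R$ on which, with probability at least $0.7$,
$$f(x)^{1/2}>\frac{a\rho}{10\sqrt d}=\frac{\sigma_dR}{200d}>\varepsilon R .$$
This is a contradiction. Hence $\sigma_{200d}\le\sigma_d\le200\varepsilon d$, and $K\le200d\le200(N+4)$. □

**Theorem 5** *Let $\sigma_1\ge\dots\ge\sigma_n\ge6\mu>0$, $m\ge4n$ and $0<\varepsilon\le(2n)^{-2}$. Consider all $m\times n$ problems (1.1) with these singular values that satisfy (3.5). Let $N$ be the least number of products with which a randomized algorithm can achieve*
$$\mathbb E\big[(f(x)-f^*)^{1/2}\big]\le\varepsilon\,(f(0)-f^*)^{1/2}$$
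*on each of them. Then*
$$\frac K8-4\le N\le34K,\qquad K=\min\{k\ge1:\sigma_k\ln(1/\varepsilon)\le\mu k\}.$$
*Algorithm ES achieves the upper bound.*

*Proof* If $K=n+1$, the upper bound follows from termination within $n$ steps. Otherwise apply Theorem 2 with $j=K-1$ and $L=\lceil\log_2(1/\varepsilon)\rceil\le2.2\ln(1/\varepsilon)$. Since $1+7\sigma_K/\mu\le7.2\sigma_K/\mu$, at most $17K$ steps are needed.

For the lower bound, choose $d$ as in the previous proof. It suffices to show that $K\le8d$, which is clear if $d>n$. Otherwise use (5.3) with $\rho=1$, $\tau=1-\mu/a$ and $R=1/(1-\tau)$. Then $\tau\ge1/2$, and so $\tau\ge\exp(-4\mu/\sigma_d)$.

For every orthogonal $U$ the system is consistent, $f(0)=a^2$, and
$$X^*=\{x: Px=(I-\tau U)^{-1}e,\ \ \sigma_i\,(x)_i\ge-\sigma_1R\ \text{ for } i>d\}.$$
Since $a(1-\tau)=\mu$ and $\sigma_i\ge\mu$, the error bound (3.5) holds. Lemma 6(b) and (5.4) now give
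$$\varepsilon\ge\frac{\exp(-4d\mu/\sigma_d)}{2d}.$$
Because $2d\le\varepsilon^{-1/2}$, this implies $\sigma_d\ln(1/\varepsilon)\le8d\mu$, and hence $K\le8d$. □

**Remark 2** If $\sigma_k=k^{-\gamma}$ with $\gamma\ge0$ and $n$ is large enough, Theorem 4 gives $\Theta(\varepsilon^{-1/(1+\gamma)})$ products for small $\varepsilon$. Bounds that use only $\sigma_1$ give $O(\varepsilon^{-1})$.

**Remark 3** LSQR also terminates within as many steps as $A^TA$ has distinct eigenvalues [15, Theorem 1]. No method for inequalities in our model has this property. Even if $A^TA=I$, Lemma 6(a) and (5.3) show that an exact solution needs at least $n-1$ products in the worst case, for even $n\ge4$.

## 6 The cost of the stopping criterion

The criterion (1.2) involves neither $\|x^*\|$ nor $\mu$, and it can be met at a cost that is independent of both. We combine Theorem 1 with the accumulated regularization of Allen-Zhu [1] and of Lan, Ouyang and Zhang [14].

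**Theorem 6** *Let $0<\varepsilon<1$.*

*(a) Given $\|A\|_F$, a deterministic algorithm finds a vector satisfying (1.2) with $O(\varepsilon^{-2/3})$ products, for every $A$ and $b$. The implied constant is absolute.*

*(b) Let $d\ge4$ be even with $d\le(820\varepsilon)^{-2/3}$. In the model of Section 5, every algorithm that satisfies (1.2) with probability at least $1/2$ on each consistent $3d\times d$ system needs at least $d-1$ products.*

*Proof* (a) We may assume $A\ne0$. Put $\lambda_p=2^p\varepsilon^2\|A\|_F^2/13$, and let $T$ be the first index with $\lambda_T\ge\|A\|_F^2$. Starting from $u_0=0$, define for $p=0,\dots,T$
$$F_p(x)=f(x)+\sum_{l=0}^p\lambda_l\|x-u_l\|^2,\qquad z_p=\arg\min F_p,$$
and compute a vector $u_{p+1}$ such that
$$\|u_{p+1}-z_p\|\le\tfrac14\|u_p-z_p\| . \tag{6.1}$$
The output is $x=u_{T+1}$.

We first count the products. Put $\lambda=\lambda_0+\dots+\lambda_p$. Up to an additive constant, $h\mapsto F_p(u_p+h)$ has the form (1.1), with a matrix obtained by stacking $A$, $\sqrt\lambda I$ and $-\sqrt\lambda I$. The square of its $(j+1)$th singular value is at most $\|A\|_F^2/j+2\lambda$. By strong convexity and Theorem 1, $2j$ steps of Algorithm ES give
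$$\lambda\|u_{p+1}-z_p\|^2\le\frac{16}{j^2}\Big(\frac{\|A\|_F^2}{j}+2\lambda\Big)\|u_p-z_p\|^2 .$$
Thus (6.1) holds for $j=\max\{32,\lceil8(\|A\|_F^2/\lambda_p)^{1/3}\rceil\}$. Summing over $p$ gives $O(\varepsilon^{-2/3}+T)=O(\varepsilon^{-2/3})$ products.

We now verify (1.2). The inequalities $F_p(z_p)\le F_p(z_{p-1})$ and $F_{p-1}(z_p)\ge F_{p-1}(z_{p-1})$ imply $\|u_p-z_p\|\le\|u_p-z_{p-1}\|$. With (6.1), this gives
$$\|u_p-z_p\|\le4^{-p}\|z_0\|,\qquad \|x-u_l\|\le\sum_{p=l}^T\tfrac54\,4^{-p}\|z_0\|\le\tfrac53\,4^{-l}\|z_0\| .$$
In particular, $\|x-z_0\|\le\|x-u_1\|+\|u_1-z_0\|\le\frac23\|z_0\|$, so $\|z_0\|\le3\|x\|$. The map $\nabla F_T/2$ vanishes at $z_T$ and has Lipschitz constant at most $3\lambda_T$. Hence
$$\|A^Ty(x)\|\le3\lambda_T\|x-z_T\|+\sum_{l=0}^T\lambda_l\|x-u_l\|\le\Big(\frac34+\frac{10}3\Big)\lambda_0\|z_0\|\le\varepsilon^2\|A\|_F^2\|x\| .$$
If the second test in (1.2) fails, then $\varepsilon\|A\|_F\|x\|<\|y(x)\|$, and so the first test holds.

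(b) Use (5.3) with $n=d$, all $\sigma_i=\sqrt8$, $\tau=\rho=1$ and $R=\sqrt{50d}$. The last block of $A$ is zero, and we omit those rows. Then $\|A\|_F=\sqrt{8d}$ and $\|b\|\le21d$.

Suppose that an algorithm makes at most $d-2$ products, and take $U$ from Lemma 6(a). The system is consistent, and with probability at least $0.7$ the residual $y=y(x)$ of the output satisfies $\|y\|>1/(10\sqrt d)$. We show that both tests then fail.

By (5.2) and (5.4), $\|x-x^*\|\le5d\|y\|$. By (2.1), $\|y\|^2\le\langle A^Ty,x^*-x\rangle$. Thus $\|A^Ty\|\ge\|y\|/(5d)$. Since $5d\,\varepsilon\|A\|_F<1/2$, the first test fails. The second test would imply
$$\|y\|\le\varepsilon\sqrt{8d}\,\big(\sqrt{50d}+5d\|y\|\big)+21\varepsilon d\le41\varepsilon d+\tfrac12\|y\| .$$
This gives $\|y\|\le82\varepsilon d\le1/(10\sqrt d)$, a contradiction. □

**Example 1** Let $\varepsilon\le1/10$, $\eta=2\varepsilon$, $A=(1,\eta)^T$ and $b=(0,\eta)^T$. Since $n=1$, the FM iteration and the IFM iteration with any $s\ge1$ coincide. Starting from zero, they apply the map
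$$x\mapsto x+\frac{\eta^2(1-x)}{1+\eta^2}$$
and remain in $[0,1)$. The first test in (1.2) never holds, because $\eta>\varepsilon\sqrt{1+\eta^2}$. The second reads $2(1-x)\le\sqrt{1+\eta^2}\,x+\eta$, which fails for $x\le1/2$. Each step increases $x$ by at most $4\varepsilon^2$. Both methods therefore need at least $1/(8\varepsilon^2)$ iterations.

## 7 Concluding remarks

The ability of LSQR to dispose of a large singular value in one iteration does not depend on the objective being quadratic. It follows from the orthogonality of the gradients and inequality (2.1), and so it holds for linear inequalities however often the active set changes. The gain from clustered singular values, in contrast, is lost in the worst case. For the classes in Theorems 4 and 5, these two facts determine the number of products up to absolute constants for every admissible spectrum.

Our counts exclude the arithmetic spent on the projected subproblems, which have $m$ inequalities and at most $k$ unknowns in Algorithm ES, or $s+2$ unknowns in Algorithm RES. We have not analyzed inexact solutions of these subproblems or rounding errors, and we report no numerical experiments. We also do not know whether (3.4) can be achieved for all $j$ at once with a fixed number of stored vectors, as LSQR achieves (1.3).
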